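# Connections in Random Networks: Optimality Is Hard for Branch-and-Bound under Every Compact Hereditary Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** In experiments with the connection subgraph problem on random lattices, Conrad, Gomes, van Hoeve, Sabharwal and Suter observed an easy-hard-easy pattern. They found infeasibility harder to prove than optimality, and asked whether another model would change this. We give an asymptotic answer for branch-and-bound on the vertex variables.

The lattice has $n$ vertices with independent uniform costs and utilities in $\{1,\dots,K\}$, for fixed $K\ge4$. It has either a bounded positive number of terminals or a positive density of random ones. The model is any polynomial-size linear or semidefinite formulation that is *hereditary*: its fractional points survive lifting from minors and gluing at the root. For every budget $\beta n$ strictly between the feasibility threshold and a second, model-independent threshold, every proof of optimality has $2^{\Omega(n)}$ leaves with high probability. Above the second threshold the root node suffices. No complexity assumption is needed. In contrast, for each fixed $\beta$ below the feasibility threshold, some such model proves infeasibility at the root.

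## 1 Introduction

A running time measured on random instances reflects both the instances and the model handed to the solver. When an experiment reveals a hard region, one would like to know whether better modelling can remove it. Further experiments can only test one model at a time.

The connection subgraph problem is a natural place to study this question. A planner buys parcels of land that join several wildlife reserves, and maximizes their total utility within a budget. Conrad et al. [5] solved a flow model of the problem on random lattices. The running time rose and fell with the budget, and near the feasibility threshold the infeasible instances took much longer than the feasible ones. They left open how much of this was due to their formulation. Later work obtained large speedups from a separate Steiner tree computation [15] and from tighter formulations [9].

We treat a whole class of formulations at once. A model is *compact* if it has a linear or semidefinite description of polynomial size. Informally, it is *hereditary* if a fractional point that it accepts on a small graph is still accepted when copies of that graph occur inside a larger one. The directed cut model is compact and hereditary. It remains so after adding all valid inequalities of bounded support, or any fixed number of Sherali–Adams rounds. Our lower bounds also hold for anything weaker, including the flow model of [5].

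Consider the random lattices of Section 2 with budget $\beta n$, and a solver that branches on vertex variables. There are constants $\beta_0<\beta_1$, independent of the model, where $\beta_0$ is the feasibility threshold. The following hold with high probability.

- **Optimality is hard for every compact hereditary model.** For $\beta_0<\beta<\beta_1$ the search tree has $2^{\Omega(n)}$ leaves, whatever the branching rule, even if an optimal solution is supplied in advance. For $\beta>\beta_1$ one leaf suffices (Theorem 1 and Corollary 1).
- **The hardness of infeasibility depends on the model.** Suppose the terminals have positive density, so that $\beta_0>0$. Each fixed $\beta<\beta_0$ is settled at the root by some compact hereditary model. However, each such model needs $2^{\Omega(n)}$ leaves on some interval just below $\beta_0$ (Theorem 2).
- **The flow model has exponent proportional to a small budget.** With boundedly many terminals and a budget $C\to\infty$, $C=o(n)$, its smallest tree has $2^{\Theta(C)}$ leaves, whether or not the instance is feasible (Theorem 3).

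The main step transfers a worst-case fact to the typical case. If a hereditary model has an integrality gap on one planar Steiner instance, then it needs exponential trees on almost all large lattices. Lower bounds for extended formulations [10, 17] supply that instance.

The closest earlier work is by Frieze and Pegden [11]. They separated the Held–Karp bound from the optimum of random Euclidean TSP and derived a nearly exponential lower bound for branch-and-bound. Pegden and Sevekari [19] added comb inequalities of bounded size. The idea of finding many copies of a bad configuration in a random instance comes from this work. Frieze and Pegden [12] also used it against a general class of heuristics, assuming P ≠ NP. The branch-and-bound results just cited concern particular relaxations. Ours covers every compact hereditary relaxation unconditionally, has the optimal order in the exponent, and identifies the range of budgets where it holds.

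Other lower bounds for random or perturbed integer programs appear in [4, 8, 14]. Random binary programs with a fixed number of constraints, on the other hand, have polynomial trees [7]. It is well known that independent blocks can multiply tree sizes [2, 3]. In our setting the blocks share a budget, and we must also show that an optimal solution passes through many of them.

Section 2 defines the instances and the thresholds, and Section 3 the models. Section 4 turns a worst-case gap into a lattice pattern. Section 5 proves the hardness profiles, and Section 6 discusses their scope.

## 2 Connection Subgraph Problem on Random Lattices

**Definition 1 (Connection Subgraph Problem).** *An instance consists of a connected graph $G=(V,E)$, terminals $T\subseteq V$ including a root $r$, positive integer costs $c$ and utilities $u$ on the vertices, and a budget $C$. A* solution *is a connected vertex set containing $T$, whatever its cost. We write $\mathrm{OPT}(C)$ for the largest utility of a solution of cost at most $C$, and set $\mathrm{OPT}(C)=-\infty$ if there is none.*

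Fix $K\ge4$, $k\ge1$ and $\gamma\in[0,1)$. A *random lattice* is the $m\times m$ grid, with $n=m^2$, whose costs and utilities are independent and uniform on $\{1,\dots,K\}$. A set $T_0\ni r$ of at most $k$ terminals is chosen independently of the weights. Every vertex is also made a terminal independently with probability $\gamma$. The instances with terminals in [5] have $K=10$ and $\gamma=0$.

"Budget $\beta n$" means any deterministic sequence $C=\beta n+o(n)$, and "w.h.p." means with probability tending to 1. The pair $(c_v,u_v)$ is the *type* of $v$. We call $(1,K)$ the *top* type and $(K,1)$ the *bottom* type. A non-top vertex has $Kc_v-u_v\ge1$, and a non-bottom vertex has $Ku_v-c_v\ge1$.

**Lemma 1.** *There is $\varepsilon_0>0$ such that the following holds for every type, vertex $v$ and $s\ge1$. With probability at least $1-0.7^s$, every connected set of size $s$ containing $v$ has at least $\varepsilon_0s$ vertices of other types.*

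*Proof.* There are at most $(4e)^s$ such sets. Each fails with probability at most $2^{H(\varepsilon_0)s}16^{-(1-\varepsilon_0)s}$, where $H$ is the binary entropy. Since $4e/16<0.7$, a small $\varepsilon_0$ works. □

The *rim* of a lattice square $Q$ is its boundary cycle. A *filling* of $Q$ is a connected subset containing the rim and $T\cap Q$. If a solution $S$ meets $Q$ and $r\notin Q$, then every component of $S\cap Q$ meets the rim. Moreover, replacing $S\cap Q$ by any filling gives another solution.

We will tile the lattice with squares of a fixed side $\ell$. The complete squares that avoid $T_0$ are called *blocks*. They cover all but $O(m\ell)$ vertices.

**Lemma 2.** *The set of pairs $(c(S)/n,\,u(S)/n)$, over all solutions $S$, converges in probability, in Hausdorff distance, to a deterministic compact convex set $\mathcal K$.*

*Proof.* Consider the solutions formed by one filling of each block together with all vertices outside the blocks. Any solution can be brought into this form by adding $O(n/\ell+m\ell)$ vertices.

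The pairs of these special solutions form, up to $o(1)$, a normalized Minkowski sum with one finite set per block. A block has finitely many possible contents, and their frequencies converge. The average of many copies of a finite set converges to its convex hull. Hence the sum converges in probability to a convex polygon $\mathcal K_\ell$.

The set in the statement is thus w.h.p. within $O(1/\ell)$ of $\mathcal K_\ell$, for every $\ell$. So the sets $\mathcal K_\ell$ form a Cauchy sequence, and its limit is $\mathcal K$. □

Hammond [16] proves a related limit for lattice animals of prescribed density. Define

$$\beta_0=\min\{x:(x,y)\in\mathcal K\},\qquad f(\beta)=\max\{y:(x,y)\in\mathcal K,\ x\le\beta\}.$$

The function $f$ is concave on $[\beta_0,\infty)$. At budget $\beta n$ the instance is w.h.p. infeasible if $\beta<\beta_0$. If $\beta>\beta_0$, then $\mathrm{OPT}/n\to f(\beta)$ in probability.

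Let $\beta_1$ be the limit of $1/n$ times the least cost of a solution that contains *every non-bottom vertex*. The limit exists by the proof of Lemma 2, with these vertices treated as terminals.

**Lemma 3 (Marginal Utility).** *We have $\beta_0<\beta_1<(K+1)/2$, and $\beta_0=0$ exactly when $\gamma=0$. If $\beta_0<\beta<\beta'<\beta_1$, then all supergradients of $f$ on $[\beta,\beta']$ lie in a bounded interval $[\lambda_-,\lambda_+]$ with $\lambda_->1/K$. If $\gamma=0$, we may take $\lambda_+<K$.*

*Proof.* If $\gamma=0$, then $O(m)$ vertices connect $T$, so $\beta_0=0<\beta_1$. If $\gamma>0$, then $\beta_0\ge\gamma$. In that case the non-terminal top vertices surrounded by eight terminals have positive density. They can all be deleted from any solution, so $\beta_0<\beta_1$. Deleting from $V$ the interior non-terminal bottom vertices with two even coordinates shows that $\beta_1<(K+1)/2$.

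Let $g=\mathbb E[u_v-c_v/K]$. The summand vanishes on bottom vertices, so $f(\beta_1)\ge g+\beta_1/K$. We claim that $f(\beta')<g+\beta'/K$.

Otherwise, an optimal solution $S$ at budget $\beta'n$ omits only $o(n)$ non-bottom vertices. Add to $S$ every component of $V\setminus S$ that contains one of them. Fix $s_0$. The added components that are smaller than $s_0$, or have at least an $\varepsilon_0$ fraction of non-bottom vertices, have total size $o(n)$. By Lemma 1 and Markov's inequality, with probability at least $1/2$ the others have total size at most $2n\sum_{s\ge s_0}0.7^s$. Letting $s_0$ grow gives $\beta_1\le\beta'$, a contradiction.

By concavity we can therefore take
$$\lambda_-=\frac{f(\beta_1)-f(\beta')}{\beta_1-\beta'}>\frac1K.$$
Concavity also gives a finite $\lambda_+$, because $\beta>\beta_0$.

Finally, Lemma 1 shows that w.h.p. every solution of size at least $\sqrt n$ satisfies
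$$u(S)\le Kc(S)-\varepsilon_0|S|\le (K-\varepsilon_0/K)\,c(S).\tag{1}$$
If $\gamma=0$, then $f(0)=0$, and we can take $\lambda_+=f(\beta)/\beta\le K-\varepsilon_0/K$. □

## 3 Mixed Integer Programming Models

We describe a model by the projection of its relaxation onto the vertex variables.

**Definition 2 (Model).** *A* model *assigns to each $(G,T,r)$ a set $R(G,T)\subseteq[0,1]^V$ on which $x_t=1$ for $t\in T$, and whose 0/1 points are exactly the solutions. It is* compact *if $R(G,T)$ is the projection of the feasible set of a linear or semidefinite program of size polynomial in $|V|$. It is* tractable *if linear functions can be optimized over $R(G,T)$ to within $1/3$ in polynomial time.*

**Definition 3 (Proof).** *A* proof *for an instance is a binary tree in which each internal node branches on $x_v=0$ or $x_v=1$ for some vertex $v$. At each leaf, no $x\in R(G,T)$ that agrees with the values fixed on the way to the leaf may satisfy both $c\cdot x\le C$ and $u\cdot x\ge\mathrm{OPT}(C)+1$.*

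A completed branch-and-bound run with this model and these branchings yields a proof, of infeasibility or of optimality. A proof with at most $2^n$ leaves always exists.

We say that $(G',T',r')$ is a *minor* of $(G,T,r)$ if there are disjoint connected *branch sets* $B_v\subseteq V$, for $v\in V(G')$, with the following properties: adjacent vertices have adjacent branch sets, $r\in B_{r'}$, and $T\subseteq\bigcup_{v\in T'}B_v$. The *lift* of a vector $x$ on $G'$ equals $x_v$ on $B_v$ and 0 elsewhere.

**Definition 4 (Hereditary Model).** *A model is* hereditary *if it satisfies two conditions.*

1. *If $(G',T',r')$ is a minor of $(G,T,r)$, then every point of $R(G',T')$ lifts to a point of $R(G,T)$.*
2. *If $G$ is obtained from disjoint graphs $G_1,G_2$ by identifying their roots, and $x^i\in R(G_i,T_i)$, then $(x^1,x^2)\in R(G,T_1\cup T_2)$.*

Solutions themselves have both properties. We now check that standard relaxations have them too.

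**Directed cuts.** This is the kind of model used in [9]. Replace each edge by two arcs with weights $z\ge0$. No weight enters $r$, and weight $x_v$ enters each $v\ne r$. For every set $U\not\ni r$ and every $v\in U$, weight at least $x_v$ enters $U$. The model is compact, by max-flow min-cut with one flow per vertex. Condition 2 is immediate.

For Condition 1, put weight 1 on an arborescence of $B_{r'}$ rooted at $r$. For each arc $a$ of $G'$ entering a vertex $v\ne r'$, choose a corresponding arc of $G$. Add weight $z_a$ to it and to an arborescence of $B_v$ rooted at its head. The entering weights are then correct.

Now let $U\not\ni r$. If $U$ meets $B_{r'}$, weight at least 1 enters it. Otherwise let $U'=\{v:B_v\cap U\ne\emptyset\}$. Each arc $a$ entering $U'$ contributes at least $z_a$ to the weight entering $U$. So the cut constraints hold.

**Single flow.** In the model of [5], at most $n$ units of flow enter at $r$. Each vertex $v$ consumes $x_v$ units, and each arc into $v$ carries at most $nx_v$. Summing the flows of the directed cut model gives such a flow. The flow relaxation therefore contains the directed cut relaxation, and inherits its lower bounds on proof size.

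**Sparse cuts.** Fix $d$. Require that, on every set of at most $d$ vertices, $x$ is a convex combination of restrictions of solutions. This imposes all valid inequalities with at most $d$ variables, and has polynomial size. Lifts and unions of solutions are solutions, so adding the requirement preserves both conditions.

**Lift-and-project.** The level-$d$ Sherali–Adams strengthening of $R$ in the vertex variables [20] asks for consistent distributions on all sets of at most $d+1$ variables, with means $x$. After conditioning on any values of at most $d$ variables, the vector of means must lie in $R$. For fixed $d$ this preserves compactness. Copying variables onto branch sets proves Condition 1, and taking independent products proves Condition 2. Both operations preserve positive semidefiniteness of the moment matrix, so that constraint may be added as well.

## 4 Worst-Case Gaps and Lattice Gadgets

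A *Steiner graph* is a connected planar bipartite graph $\Gamma$. One side $Z$ consists of terminals, one of which is the root. The other side consists of *junctions*, each of degree four. Let $\Gamma^*$ be obtained by subdividing each edge once, and use $e$ also for the vertex placed on edge $e$. For edge lengths $a$, let $\mathrm{St}(a)$ be the least length of a tree of $\Gamma$ containing $Z$.

A model *has a gap* if there are a Steiner graph $\Gamma$, positive integer lengths $a$, and $\xi\in R(\Gamma^*,Z)$ such that
$$\sum_e a_e\xi_e<\mathrm{St}(a).$$

We use two published results.

- Lichtenstein's construction [18] turns a 3-CNF formula, in polynomial time, into one with a planar variable–clause graph. The satisfying assignments of the new formula restrict to exactly those of the old one.
- Lee, Raghavendra and Steurer [17] prove that every semidefinite extended formulation of the correlation polytope $\mathrm{conv}\{bb^{\mathsf T}:b\in\{0,1\}^N\}$ has size $2^{\Omega(N^{2/13})}$. Exponential bounds for linear formulations were first proved in [10].

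Passing such bounds through NP-hardness reductions follows [1, 10].

**Lemma 4 (Existence of a Gap).** *Every compact model has a gap. Unless P = NP, so does every tractable model.*

*Proof.* Take a planar formula in which each variable occurs, and occurs at most once per clause. Construct $\Gamma$ as follows.

1. Make each clause a terminal.
2. Replace a variable with $j$ occurrences by a cycle of $4j$ junctions alternating with $4j$ terminals, called *links*. Label the junctions alternately true and false.
3. Split these junctions into $j$ consecutive groups of four, one per occurrence, in the cyclic order of the embedding. Join the clause of each occurrence to whichever of the first two junctions of its group has the satisfying label.
4. Put a terminal in every face. Join each junction to the terminal inside its cycle. If the junction is not joined to a clause, also join it to the terminal of the face on its outer side.

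The graph is planar and bipartite, and every junction has degree four. It is connected because the dual of a plane graph is connected.

A tree containing $Z$ uses a neighbour of every link. It therefore uses at least $2j$ junctions on a cycle of $4j$, with equality only if it uses exactly one label class. So it has at least $N_0=|Z|-1+\sum 2j$ edges, the sum being over the variables. A tree with exactly $N_0$ edges defines an assignment. The assignment is satisfying, because every clause has a neighbour in the tree.

Conversely, the junctions selected by a satisfying assignment connect $Z$. They join the inner terminal of each variable to its links and to the clauses it satisfies. Through the last two junctions of each group, they also join it to every face around the variable. Two faces sharing an edge of the variable–clause graph both lie around that edge's variable, so all faces are connected.

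A spanning tree of this subgraph has $N_0$ edges. It contains the edge from a link to its true neighbour exactly when the variable is true.

Let $P$ be the convex hull of the edge vectors of the trees containing $Z$, plus the nonnegative orthant. We have shown that the section of $P$ with coordinate sum $N_0$ projects onto the convex hull of the satisfying assignments.

Let $P_R$ be the projection of $R(\Gamma^*,Z)$ onto the coordinates $\xi_e$, plus the nonnegative orthant. Then $P\subseteq P_R$. A point outside $P$ is separated from it by a nonnegative rational vector, which can be perturbed and scaled to a positive integer vector. Hence $P_R=P$ if there is no gap.

Apply this to the planar version of the formula stating $b_{ij}=b_i\wedge b_j$ for all $1\le i<j\le N$. A compact model without a gap would give a polynomial-size formulation of the correlation polytope, which is impossible. For a general planar formula, a tractable model without a gap would decide satisfiability by comparing $\min\sum_e\xi_e$ with $N_0$. □

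A random lattice has only finitely many types and no forbidden vertices. We next realize the gap with just two classes of vertices. The magnified drawing is in the spirit of Garey and Johnson [13].

**Lemma 5 (Gadget).** *Suppose that $R$ has a gap, witnessed by $\Gamma$ and $\xi$. There is an integer $\Lambda$ such that, for every large $M$, some lattice square $Q$ can be partitioned into a* core *and a set $W$ of* walls *with the following properties.*

1. *$\Gamma^*$ is a minor of $Q$. The branch sets of $Z$ are the components of the core, and that of the root contains the rim.*
2. *Every core component has at least $M/2$ vertices. Any nonempty proper family of core components can be joined to a further one using at most $\Lambda+1$ walls.*
3. *Let $\varphi$ be the least number of walls in a connected subset of $Q$ containing the core. The lift of $\xi$ has total value $\varphi-\delta$ on $W$, where $\delta\ge1$.*

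*These properties persist when further layers of core are added around $Q$.*

*Proof.* Scale $a$ so that $\mathrm{St}(a)-\sum_ea_e\xi_e\ge|V(\Gamma)|+1$, and put $\Lambda=\sum_ea_e$. Replace each terminal by a tree of maximum degree three, preserving planarity. Give the root's tree an extra leaf on the outer face.

A plane graph of maximum degree four can be drawn with its vertices at grid points and its edges as internally disjoint grid paths [21]. Take such a drawing. After refining the grid if necessary, extend the extra leaf to a surrounding square, and include this square in the drawing. Magnify everything by $M\ge100\Lambda$, and let $Q$ be the resulting lattice square.

The four edges of each junction leave it along the four axis directions and are straight for at least $M$ steps. The branch set of a junction is its own lattice point. The branch set of $e$ is the next $a_e$ points along $e$. All other points of the drawing form the core, and everything outside the core is a wall. Property 1 is immediate. Property 2 holds because $\Gamma$ is connected.

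For Property 3 we show that $\varphi\ge\mathrm{St}(a)-|Z|$. Let $F$ be a connected set containing the core and $\varphi$ walls. We may assume $\varphi\le\Lambda$, since $\mathrm{St}(a)\le\Lambda$.

Let $Y$ be a component of $F\cap W$ adjacent to two different core components. Its contact points with them are at distance at most $\Lambda+1$. They must lie on two magnified grid segments with a common endpoint, within distance $\Lambda+1$ of that endpoint. The endpoint is a junction, for otherwise the two points would be in the same core component. Consequently every core vertex adjacent to $Y$ lies on one of the four rays of this junction.

Let $J$ be the set of rays touched, so that $|J|\ge2$, and put the junction at the origin. If the east ray belongs to $J$ and represents $e$, then $Y$ contains a point with first coordinate at least $a_e$ and second coordinate in $[-1,1]$. The analogous statement holds for the other rays. Thus the horizontal extent of $Y$ is at least the sum of $a_e$ over the horizontal rays of $J$, minus one. The same is true vertically. A connected lattice set has more vertices than the sum of its two extents, so
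$$|Y|\ge\sum_{e\in J}a_e-1.$$

At most $|Z|-1$ such components $Y$ suffice to connect the core. Their edge sets $J$ connect $Z$ in $\Gamma$, which gives $\mathrm{St}(a)\le\varphi+|Z|$. The lift of $\xi$ has value at most $\sum_ea_e\xi_e+|V(\Gamma)|-|Z|\le\varphi-1$ on $W$. □

## 5 Computational Hardness Profiles

Fix a hereditary model with a gap, and tile the lattice by blocks of the size of its gadget. A block is a *copy* if its walls are non-terminal bottom vertices and its core consists of

- top vertices, when $\gamma=0$;
- terminals, when $\gamma>0$.

Blocks are copies independently, with a constant probability $p>0$. A copy is *tight* for a solution $S$ if $S$ contains its whole core and exactly $\varphi$ of its walls. In a tight copy, the lift of $\xi$ saves cost $K\delta$ and loses utility $\delta$.

We first show that a proof must branch inside many tight copies.

**Lemma 6 (Counting Leaves).** *Let $0<\varepsilon<1$. Suppose a solution $S$ has at least $t\ge1$ tight copies, and*
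$$c(S)-(1-\varepsilon)K\delta t\le C,\qquad u(S)-\delta t\ge\mathrm{OPT}(C)+1.$$
*Then every proof has at least $\exp\big(\varepsilon t/(2|W|^2)\big)$ leaves.*

*Proof.* Choose $t$ tight copies. Define a random set $X$ that agrees with $S$ outside them. In each chosen copy, $X$ contains everything except one wall, picked uniformly and independently. Follow the indicator of $X$ down the tree. Call a chosen copy *probed* at a leaf if one of its wall variables is fixed there.

Suppose $X$ reaches a leaf with $j<\varepsilon t/(2|W|)$ probed copies. Let $x$ equal the lift of $\xi$ in each unprobed copy and the indicator of $X$ elsewhere. Both vectors equal 1 on the cores, so $x$ agrees with all fixed values.

We claim that $x\in R(G,T)$. Glue $t-j$ copies of $\Gamma^*$ at their roots. By Condition 2, placing $\xi$ on each gives a point of the model on this graph. The graph is a minor of the lattice. Its root branch set consists of $X$ outside the unprobed copies, together with the root core components of those copies. This set is connected, because paths can be rerouted along rims. The other branch sets come from Lemma 5. Every terminal of the lattice lies in a terminal branch set, so Condition 1 proves the claim.

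Since $1\le\delta\le|W|$,
$$c\cdot x\le c(S)-K\delta(t-j)+K|W|j\le c(S)-(1-\varepsilon)K\delta t\le C.$$
Also $u\cdot x\ge u(S)-\delta t\ge\mathrm{OPT}(C)+1$. This contradicts Definition 3.

Every leaf that $X$ can reach therefore has at least $\varepsilon t/(2|W|)$ probed copies. A wall variable takes a specified value with probability at most $1-1/|W|$. By independence, each leaf is reached with probability at most $\exp(-\varepsilon t/(2|W|^2))$. □

Next we show that good solutions have many tight copies. When $\gamma=0$ this needs an argument, because copies are so rare that a large solution could avoid them all. We use a resampling comparison in the tradition of van den Berg and Kesten [6]. For a price $\lambda$, write $w=u-\lambda c$, and let $L$ be the maximum of $w(S)$ over all solutions.

**Lemma 7 (Many Tight Copies).** *Fix $\theta\in(0,1)$ and an interval $[\lambda_-,\lambda_+]$ as in Lemma 3. The gadget and constants $\sigma,\tau>0$ can be chosen so that the following holds for each $\lambda$ in the interval. W.h.p., every solution with $|S|\ge\theta n$ and $w(S)\ge L-\sigma n$ has at least $\tau n$ tight copies.*

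*Proof.* Suppose $S$ meets a copy $Q$ that is not tight. Change $S\cap Q$ in three steps, of which the first two are needed only when $\gamma=0$.

1. Complete every core component that $S$ meets. Each added vertex gains at least $K-\lambda_+$. The resulting subset of $Q$ is connected and contains the rim.
2. Attach the missing core components one at a time. By Lemma 5, each gains at least $M(K-\lambda_+)/2-(\Lambda+1)K^2$. We choose $M$ so that this is at least 1.
3. Replace the result by a filling with the whole core and $\varphi$ walls. Each wall saved gains at least $K\lambda_--1>0$.

At least one step has a positive gain. So $w(S)$ increases by at least a constant $\kappa_1>0$, independent of $\lambda$. Different copies can be changed one after another. Hence $S$ meets at most $\sigma n/\kappa_1$ copies that are not tight.

It remains to show that $S$ meets $\Omega(n)$ copies, with a constant that is uniform in $\lambda$ and in all small $\sigma$. If $\gamma>0$, then $S$ meets every copy, and there are $\Omega(n)$ copies w.h.p.

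Let $\gamma=0$. Write $q=|Q|$, $h=K-\lambda$ and $\kappa=\frac12\min(K-\lambda_+,\,1/K)$. A top vertex has weight $h$, every other vertex has weight at most $h-1/K$, and $|w_v|\le K^2$. Call a block *ordinary* if at most half of its vertices are top. Every subset of an ordinary block has weight at most $(h-\kappa)q$. Every subset of any block has weight at most $hq$.

Add core layers until $2K^2|W|\le\kappa q/2$, and until a block fails to be ordinary with probability less than $\theta/20$. An entire copy now has weight at least $(h-\kappa/2)q$. In particular, a copy is not ordinary.

Generate the lattice in two stages. First sample it with every block conditioned not to be a copy, and call the resulting weights $w^\circ$. Then overwrite each block by a copy, independently with probability $p$. This produces the correct distribution.

Let $S^\circ$ maximize $w^\circ$ among solutions of size at least $\theta n$. For large $n$ it meets at least $\theta n/(2q)$ blocks. W.h.p. at most $\theta n/(10q)$ blocks are not ordinary after the first stage. So among the blocks met by $S^\circ$, the ordinary ones outnumber the others by at least $0.3\,\theta n/q$. The overwriting is independent of $S^\circ$. By Hoeffding's inequality, among the overwritten blocks met by $S^\circ$ this excess is w.h.p. at least $p\theta n/(4q)$.

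Add all these overwritten blocks to $S^\circ$. Compared with $w^\circ(S^\circ)$, each formerly ordinary block gains at least $\kappa q/2$, and each other block loses at most $\kappa q/2$. Therefore
$$L\ge w^\circ(S^\circ)+\kappa p\theta n/8.$$
If $S$ meets $j$ copies, then
$$L-\sigma n\le w(S)\le w^\circ(S)+2K^2qj\le w^\circ(S^\circ)+2K^2qj.$$
For $\sigma\le\kappa p\theta/16$ this gives $j\ge\kappa p\theta n/(32K^2q)$. Decreasing $\sigma$ further makes at least half of these copies tight. □

**Theorem 1 (Hardness of Optimality).** *Consider a random lattice with budget $\beta n$, and proofs as in Definition 3.*

1. *If $\beta_0<\beta<\beta_1$ and the model is hereditary and has a gap, then w.h.p. every proof has $2^{\Omega(n)}$ leaves. The implied constant depends on the model, $\beta$, $K$ and $\gamma$.*
2. *If $\beta>\beta_1$, then w.h.p. every model has a proof with one leaf.*

*Proof.* For Part 1, we take an optimum at a slightly larger budget and pay for the excess with the savings in its tight copies.

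Choose $\beta'\in(\beta,\beta_1)$, and take $\lambda_\pm$ from Lemma 3. Concavity gives $f(\beta)\ge\lambda_-(\beta-\beta_0)>0$. Apply Lemma 7 with $\theta=f(\beta)/(2K)$. Choose $\varepsilon>0$ with $(1-2\varepsilon)K\lambda_->1$. Decrease $\tau$, if necessary, so that
$$b=\beta+(1-2\varepsilon)K\delta\tau\le\beta'.$$

Let $\lambda$ be a supergradient of $f$ at $b$, and let $S$ be optimal at budget $bn$. By Lemma 2, w.h.p.
$$u(S)=f(b)n+o(n),\qquad L\le(f(b)-\lambda b)n+o(n).$$
Thus $|S|\ge\theta n$ and $w(S)\ge L-o(n)$. By Lemma 7, $S$ has at least $t=\lfloor\tau n\rfloor$ tight copies.

For large $n$,
$$c(S)-(1-\varepsilon)K\delta t\le\beta n-\varepsilon K\delta\tau n+O(1)\le C.$$
Since $f(b)\ge f(\beta)+\lambda_-(b-\beta)$, we also have w.h.p.
$$u(S)-\delta t\ge f(\beta)n+\big((1-2\varepsilon)K\lambda_--1\big)\delta\tau n-o(n)\ge\mathrm{OPT}(C)+1.$$
Lemma 6 now proves Part 1.

For Part 2, w.h.p. some solution within the budget contains every non-bottom vertex. Add adjacent bottom vertices as long as the budget allows, and call the result $S$. If $S=V$, no point of $[0,1]^V$ has larger utility. Otherwise $C-c(S)<K$, and every $x\in[0,1]^V$ with $c\cdot x\le C$ satisfies
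$$u\cdot x\le\sum_{v\in V}\Big(u_v-\frac{c_v}K\Big)+\frac CK=u(S)+\frac{C-c(S)}K<u(S)+1.$$
In both cases the root is a valid leaf. □

Together with Lemma 4, this gives our main conclusion.

**Corollary 1.** *On a random lattice with budget $\beta n$, where $\beta_0<\beta<\beta_1$, the smallest proof has $2^{\Theta(n)}$ leaves w.h.p. for every compact hereditary model. Unless P = NP, the same holds for every tractable hereditary model. Both statements extend to any model whose relaxation contains that of such a model.*

In particular, the bound is unconditional for the flow model, the directed cut model, and the strengthenings of the latter in Section 3. Below the feasibility threshold the situation is different.

**Theorem 2 (Hardness of Feasibility).** *Consider a random lattice with $\gamma>0$ and budget $\beta n$.*

1. *For every $\beta<\beta_0$, some compact hereditary model w.h.p. has a proof with one leaf.*
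2. *For every compact hereditary model there is $\eta>0$ such that, for $\beta_0-\eta<\beta<\beta_0$, w.h.p. every proof has $2^{\Omega(n)}$ leaves.*

*Proof.* For Part 1, add sparse cuts with $d=\ell^2$ to the directed cut model, and use blocks of side $\ell$. Let $\mu_Q$ be the least cost of a filling of block $Q$. Adding the rim turns the restriction of any solution to $Q$ into a filling. Every point of the model therefore has cost at least $\mu_Q-4K\ell$ on $Q$.

The cheapest fillings and the vertices outside the blocks together form a solution. Hence w.h.p. $\sum_Q\mu_Q\ge\beta_0n-o(n)$. Every point of the model thus has cost at least $(\beta_0-4K/\ell)n-o(n)$, which exceeds $C$ for a large fixed $\ell$.

For Part 2, take any gadget for the model and a solution $S$ of minimum cost. Every copy is tight for $S$, since otherwise a cheaper filling could be substituted. W.h.p. there are at least $\tau n$ copies, for some constant $\tau>0$, and $c(S)=\beta_0n+o(n)$. Put $\eta=K\delta\tau/2$ and apply Lemma 6 with $\varepsilon=1/2$. Its utility condition holds because $\mathrm{OPT}(C)=-\infty$. □

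With boundedly many terminals, the change from infeasible to feasible occurs at a budget $O(\sqrt n)$. We finish by treating this scale for the model of [5].

**Theorem 3 (Profile of the Flow Model).** *Consider a random lattice with $\gamma=0$, and a budget with $C\to\infty$ and $C=o(n)$. W.h.p. the smallest proof in the flow model has $2^{\Theta(C)}$ leaves.*

*Proof.* For the upper bound, grow a connected set $A$ from $r$ by branching on an unfixed neighbour of $A$. Stop when $c(A)>C$ or when all neighbours are fixed to 0. In the latter case no flow can leave $A$, so the only possible point is the indicator of $A$. Both cases give valid leaves, and the depth is at most $5C$.

For the lower bound, put $\varepsilon=\varepsilon_0/(2K^2)$. By Lemma 1, inequality (1) holds w.h.p. for all solutions of size at least $\sqrt C$. Smaller solutions have utility $o(C)$. Hence w.h.p.
$$\mathrm{OPT}(C)\le(1-2\varepsilon)KC.$$

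Independently of the instance, declare each vertex open with probability $\rho<1$, and let $X$ be the open cluster of $r$. By the standard Peierls estimate, any two given vertices of the square lie in the same open cluster with probability tending to 1 as $\rho\to1$, uniformly in $m$. So we can fix $\rho$ such that, with probability at least $1/2$, we have $T\subseteq X$ and $|X|\ge n/2$.

Given such an $X$, its first $\lfloor\sqrt{Cn}\rfloor$ vertices in breadth-first order from $r$ include at least $C$ top vertices, w.h.p. over the weights. By Fubini's theorem, w.h.p. the instance has the following property. With probability at least $1/3$, the set $X$ is *good*: it contains $T$, and its breadth-first tree has at least $C$ top vertices at depth at most $\sqrt{Cn}=o(n)$.

Follow the indicator of a good $X$ to a leaf, and let $A$ be the set of vertices fixed to 1 there. Suppose that $|A|\le\varepsilon C/(6K)$. Choose a set $J$ of $\lfloor(1-\varepsilon)C\rfloor$ of these shallow top vertices, and call the vertices of $A\cup T\cup J$ sinks.

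Define a flow on the breadth-first tree, working upwards. Each sink consumes one unit. Every other vertex consumes a $1/(n-1)$ fraction of its outflow. Let $x_v$ be the amount consumed at $v$, with $x_v=0$ outside $X$.

A sink at depth $i$ requires at most $(n/(n-1))^i\le e$ units at the root. The total flow is therefore $O(C)\le n$. The flow into a non-sink $v$ is exactly $nx_v$. So $x$ belongs to the flow relaxation, and it agrees with the fixed values.

The total consumption at non-sinks is at most $2(|A|+k)+o(C)$. Thus, for large $n$,
$$c\cdot x\le|J|+3K(|A|+k)+o(C)\le C,\qquad u\cdot x\ge K|J|\ge\mathrm{OPT}(C)+1.$$
This is impossible at a leaf.

Hence every good $X$ reaches a leaf with more than $\varepsilon C/(6K)$ vertices fixed to 1. All of these must be open, so each such leaf is reached with probability at most $\rho^{\varepsilon C/(6K)}$. There are at least $\frac13\rho^{-\varepsilon C/(6K)}$ lea<br>ves. □

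## 6 Summary and Discussion

For branch-and-bound on vertex variables, the two components of the problem respond differently to better modelling. Infeasibility at any fixed budget fraction below the threshold can be made easy by a suitable compact hereditary model. At budget fractions strictly between the two thresholds, no such model makes optimality easy.

For the distribution used in [5], the total cost is about $5.5n$, of which the non-bottom vertices account for about $5.4n$. Every fixed budget fraction in $(0,0.98)$ is therefore exponentially hard for these models. At budgets of order $\sqrt n$, where the feasibility transition of those instances occurs, the flow model needs only $2^{\Theta(\sqrt n)}$ leaves. Measured by smallest proofs, the observed dominance of infeasibility does not persist on large lattices.

The proof of Theorem 1 has a margin of $\Omega(n)$ in both utility and cost. The first margin shows that the lower bound also applies to certifying a sufficiently small constant relative gap. The second shows that it survives all cuts valid for the 0/1 budget constraint alone, such as cover inequalities. Indeed, a point of cost at most $C-K$ is a convex combination of such points with at most one fractional coordinate, and either rounding of that coordinate respects the budget.

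The results have limits. The constants come from rare patterns and are very small, so they do not locate the running-time peak on a $10\times10$ lattice. Theorems 1 and 2 do not treat the endpoints $\beta_0$ and $\beta_1$. The lower bounds do not cover non-hereditary models, branching on auxiliary variables or general disjunctions, unlimited rounds of cuts, dominance reductions, or decomposition. They are not lower bounds for all algorithms: row-by-row dynamic programming solves these instances in time $2^{O(\sqrt n)}$. They show that strengthening the formulation within the class considered here cannot bring branch-and-bound even to that level.
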